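# Explicit Pseudo-Transient Continuation with Variable Steps: The Exact Spectral Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the Jacobian spectra for which the explicit pseudo-transient continuation method of Han and Han is stable under every choice of time steps below a given cap, finite or infinite. The answer is a region of the complex plane defined by two inequalities. Suppose that the vector field is locally Lipschitz, that it is differentiable at the steady state selected by the dynamics, and that the scaled spectrum there lies in the region. Then the iteration finds that steady state for every nonsummable step sequence that respects the cap and is small during an initial phase. The region cannot be enlarged. The result extends the convergence theorem of Kelley and Liao to complex eigenvalues and unbounded steps, and gives convergence of their step size controller when the first step is small. For convex gradient flows with a minimizer and a finite cap, we remove the initial restriction under a sharp bound on the Lipschitz constant.

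**Key words:** *pseudo-transient continuation, explicit method, variable steps, stability region*

**Mathematics Subject Classification:** *65H10, 65K10, 65L05, 65L20*

## 1 Introduction

Our aim is to find the exact condition under which explicit pseudo-transient continuation (ΨTC) converges regardless of how its time steps are managed. We first recall the problem and the known results, and then describe the method and what we prove about it.

ΨTC computes the limit $u^*=\lim_{t\to\infty}u(t)$ of the solution of

$$u'=-F(u),\qquad u(0)=u_0\in R^N. \tag{1.1}$$

The equation $F(u)=0$ may have many roots, and only this one is wanted. The implicit forms of ΨTC [3, 7, 9] follow the trajectory with short steps and lengthen them near $u^*$, at the cost of one linear solve per step. Han and Han [5] introduced an explicit form, with a parameter $\epsilon>0$, which needs only one evaluation of $F$ per step.

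To our knowledge, the strongest convergence result for this method on general vector fields is that of Kelley and Liao [8, Theorem 2.5]. For smooth $F$ it asserts q-linear convergence to $u^*$ if

1. the eigenvalues of $F'(u^*)$ are real and positive,
2. $\epsilon\rho(F'(u^*))<4/3$, where $\rho$ denotes the spectral radius, and
3. all steps satisfy $\delta_n\le K\delta_0$, with $\delta_0$ sufficiently small.

Their proof is carried out for a constant step. The first hypothesis excludes any oscillatory approach to the steady state, and the third keeps the method close to forward Euler for the whole iteration.

We replace these hypotheses with a single spectral condition, which depends on a cap $\delta_{max}\le\infty$ on the steps. The condition is necessary and sufficient for a local contraction estimate valid for all steps up to the cap. Once the residual has fallen below a fixed threshold, the steps may vary arbitrarily in $[0,\delta_{max}]$, provided they are not summable. It follows that the third hypothesis is unnecessary after an initial phase when the first two hold. It also follows that, when the third holds, the first two can be replaced by positivity of the real parts of the eigenvalues.

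With a constant step the method is Malitsky's reflected gradient iteration [12] with an added momentum term. It belongs to the family for which Pasechnyuk-Vilensky and Takáč [14] determine worst-case rates on strongly convex functions. Their Lemma 2.1 gives the constant-step case of the real stability interval in Proposition 2.7 below. That work concerns gradients and parameters that do not change during the iteration. For nonsymmetric problems, stability of every constant step does not imply stability of variable steps, as we show in § 3. The method called explicit ΨTC in [11] is a different iteration.

Two of our tools come from the theory of the joint spectral radius. One is the construction of an adapted norm [15]. The other is the reduction of stability, for a pair of matrices one of which has rank one, to an infinite list of scalar inequalities [4, 10]. The main new step is Lemma 2.3, which reduces that list to two conditions for this method.

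We state the algorithm in § 1.1. In § 2 we prove the main result, Theorem 2.6, and then treat convex gradient flows and step size control. In § 3 we work out an example.

### 1.1 The Explicit Method

Fix $\epsilon>0$ and $0<\delta_{max}\le\infty$. For steps $\delta_n\in[0,\delta_{max}]$, with $\delta_0$ finite, set

$$\omega_n=\frac{\delta_n}{\delta_n+\epsilon},\qquad \beta=\frac{\delta_{max}}{\delta_{max}+\epsilon},\qquad \theta_n=\frac{\omega_n}{\beta}\in[0,1].$$

The first two quotients are $1$ when the step or the cap is infinite. For finite steps, $\sum\omega_n=\infty$ is equivalent to $\sum\delta_n=\infty$. Throughout, $\|\cdot\|$ is the Euclidean norm.

> **Algorithm 1** (Explicit ΨTC with variable steps)
>
> Set $z_0=\delta_0F(u_0)$. For $n=0,1,\dots$:
>
> 1. $y_n=u_n-z_n$ and $r_n=\|F(y_n)\|$.
> 2. If $n\ge1$, choose $\delta_n\in[0,\delta_{max}]$.
> 3. $z_{n+1}=\omega_n(\epsilon F(y_n)+z_n)$ and $u_{n+1}=u_n-z_{n+1}$.

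The point $y_n$ is called $u^0_{n+1}$ in [8]. A change of step affects only $\omega_n$, and $z_n$ is not rescaled. A step of length zero is a restart: it keeps $u_n$ and sets $z_{n+1}=0$.

For $a\in\mathbb C$ write $d=\beta(1-a)$, and define

$$\mathcal S_\beta=\Big\{a\in\mathbb C\ :\ \big|1-\beta+(1+\beta)d-2|d|^2\big|<1-|d|^2\ \text{ and }\ |1-\beta a|<1\Big\}. \tag{1.2}$$

Our spectral condition is

$$\epsilon\lambda\in\mathcal S_\beta\quad\text{for every eigenvalue }\lambda\text{ of }F'(u^*). \tag{1.3}$$

The first inequality in (1.2) is the classical Schur–Cohn test for the constant step $\delta_{max}$. The second is the stability condition for forward Euler with step $\beta\epsilon$.

## 2 Theory

As in [7, 8], we treat the transient and the terminal phase separately. Our standing hypotheses are weaker than those of [8].

**Assumption 2.1.**

1. $F:R^N\to R^N$ is locally Lipschitz continuous.
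2. The solution of (1.1) exists for all $t\ge0$ and converges to $u^*\ne u_0$.
3. $F$ is differentiable at $u^*$.

These imply $F(u^*)=0$. We write $e_n=u_n-u^*$ and $X_n=(e_n,z_n)\in R^{2N}$.

### 2.1 Reaching a Neighborhood of $u^*$

The next result is the Euler comparison of [7, 8], adapted to steps whose ratios are unrestricted. Let $\mathcal N$ be a closed ball containing all points within distance $1$ of the trajectory. Let $M$ bound $\|F\|$ on $\mathcal N$, and let $L>0$ be a Lipschitz constant for $F$ there. Put $t_n=\epsilon\sum_{k<n}\omega_k$.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $\Delta>0$. There are $T,\tau>0$ such that the following holds for all sufficiently small $\delta_*>0$. Let $m$ be the first index with $t_m\ge T$, or $m=\infty$ if there is none. Suppose that $n\le m$ is finite, that $\delta_0\le\delta_*$, and that $\delta_k\le\delta_*$ for all $k<n$. Then*

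$$u_n,y_n\in\mathcal N,\qquad \|z_n\|\le M\delta_*,\qquad r_n>\tau .$$

*If $n=m$, then also $\|X_n\|<\Delta$.*

*Proof.* Choose $T>0$ so that $\|u(t)-u^*\|<\Delta/2$ for $t\ge T$. By uniqueness, a nonconstant solution never meets a root of $F$. Hence

$$2\tau=\min_{0\le t\le T+1}\|F(u(t))\|$$

is positive. Set $C=M(2L+1/\epsilon)(T+1)e^{L(T+1)}$, and take $\delta_*\le1$ so small that

$$(C+M)\delta_*<\min(1,\Delta/2,\tau/L). \tag{2.1}$$

Let $h_k=\epsilon\omega_k=(1-\omega_k)\delta_k$. Then $h_k\le\delta_*$ for $k<n$, so $t_n\le T+1$. We show by induction on $k\le n$ that

$$\|z_k\|\le M\delta_*,\qquad E_k:=\|u_k-u(t_k)\|\le C\delta_*. \tag{2.2}$$

This is clear for $k=0$. Suppose it holds through an index $k<n$. Then $y_k\in\mathcal N$ by (2.1), and

$$z_{k+1}=(1-\omega_k)\delta_kF(y_k)+\omega_kz_k$$

has norm at most $M\delta_*$. We also have

$$u_{k+1}=u_k-h_kF(y_k)-(h_k/\epsilon)z_k,$$

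while $u(t_{k+1})$ differs from $u(t_k)-h_kF(u(t_k))$ by at most $LMh_k^2/2$. Therefore

$$E_{k+1}\le(1+Lh_k)E_k+h_kM(2L+1/\epsilon)\delta_*.$$

The same inequality holds at all earlier indices and $E_0=0$, so the discrete Gronwall inequality gives $E_{k+1}\le C\delta_*$.

By (2.1) and (2.2), $u_n$ and $y_n$ lie in $\mathcal N$ and $r_n\ge2\tau-L(C+M)\delta_*>\tau$. If $n=m$, then $\|X_n\|\le\Delta/2+(C+M)\delta_*<\Delta$. □

### 2.2 The Terminal Phase

Let $\Pi(e,z)=(e,0)$ be the restart, and let $\Phi$ be a step of length $\delta_{max}$:

$$\Phi(e,z)=(e-z^+,z^+),\qquad z^+=\beta\big(\epsilon F(u^*+e-z)+z\big).$$

Every step of Algorithm 1 is a convex combination of these two:

$$X_{n+1}=(1-\theta_n)\,\Pi X_n+\theta_n\Phi(X_n). \tag{2.3}$$

We begin with the scalar problem $\epsilon F(u)=au$, $a\in\mathbb C$. Here $\Phi$ is the matrix

$$\mathcal A(a)=\begin{pmatrix}1-\beta a&-d\\ \beta a&d\end{pmatrix},\qquad d=\beta(1-a).$$

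Its eigenvalues $\mu,\nu$ are the roots of

$$\chi(x)=x^2-sx+d,\qquad s=1-\beta+2d.$$

By the Schur–Cohn test, both lie in the open unit disc if and only if $|s-d\bar s|<1-|d|^2$. This is the first inequality in (1.2).

Let $p_k=p_k(a)$ be the $(1,1)$ entry of $\mathcal A(a)^k$ for $k\ge0$. It is the factor by which $k$ steps of length $\delta_{max}$ multiply the error after a restart. With $p_{-1}=1$ we have

$$p_{k+1}=sp_k-dp_{k-1},\qquad p_{-1}=p_0=1. \tag{2.4}$$

In particular $p_1=1-\beta a$, and so

$$\mathcal S_\beta=\{a:\rho(\mathcal A(a))<1,\ |p_1(a)|<1\}.$$

**Lemma 2.3.** *If $\rho(\mathcal A(a))\le1$ and $|p_1|\le1$, then $|p_k|\le1$ for all $k\ge0$.*

*Proof.* Let $q_{-1}=0$ and $q_k=\sum_{j=0}^k\mu^j\nu^{k-j}$ for $k\ge0$. This sequence satisfies the recurrence in (2.4).

*Case 1: $|d|\le\beta$.* Comparing the values at $k=0$ and $k=1$ shows that

$$p_k=\frac{\mu^k+\nu^k}{2}+\frac{1-\beta}{2}\,q_{k-1}.$$

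Put $x=|\mu|$ and $y=|\nu|$, so that $x,y\le1$ and $xy\le\beta$. For integers $0\le i\le j$, the inequality $(1-x^{j-i})(1-y^{j-i})\ge0$ gives

$$x^iy^j+x^jy^i\le(xy)^i\big(1+(xy)^{j-i}\big)\le\beta^i+\beta^j.$$

Thus $|\mu^k+\nu^k|\le1+\beta^k$. Pairing each term of $q_{k-1}$ with its mirror image gives $|q_{k-1}|\le\sum_{j<k}\beta^j$. Hence

$$|p_k|\le\frac{1+\beta^k}{2}+\frac{1-\beta^k}{2}=1.$$

*Case 2: $|d|>\beta$.* Since $d\ne0$, solutions of the recurrence extend to all integer indices. Define

$$D(t)=(1-|\mu|^2t)(1-\mu\bar\nu t)(1-\bar\mu\nu t)(1-|\nu|^2t)=\sum_{j=0}^4D_jt^j.$$

Then $D_0=1$, $D_1=-|s|^2$, $D_4=|d|^4$, and

$$D(1)=(1-|\mu|^2)(1-|\nu|^2)\,|1-\mu\bar\nu|^2\ge0.$$

Let $B$ be the companion matrix of the recurrence. The eigenvalues of $B\otimes\bar B$ are $|\mu|^2,\mu\bar\nu,\bar\mu\nu,|\nu|^2$. By the Cayley–Hamilton theorem, every solution $\{x_k\}$ of the recurrence satisfies

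$$\sum_{j=0}^4D_j|x_{k-j}|^2=0\qquad\text{for all integers }k. \tag{2.5}$$

We first apply (2.5) to $\{q_k\}$, for which $q_{-2}=-1/d$, $q_{-1}=0$, $q_0=1$, and $q_1=s$. This gives the classical identity of formal power series

$$D(t)\sum_{k\ge0}|q_k|^2t^k=1-|d|^2t^2.$$

Consequently

$$\frac1{D(t)}=\Big(\sum_{k\ge0}|q_k|^2t^k\Big)\Big(\sum_{j\ge0}|d|^{2j}t^{2j}\Big) \tag{2.6}$$

has nonnegative coefficients.

Now let $g_k=1-|p_k|^2$. By (2.5), $\sum_jD_jg_{k-j}=D(1)$ for all $k$. Since $g_0=g_{-1}=0$, comparing coefficients gives

$$D(t)\sum_{k\ge1}g_kt^k=g_1t-|d|^4g_{-2}\,t^2+D(1)\sum_{k\ge2}t^k. \tag{2.7}$$

We have $g_1\ge0$ by hypothesis. Moreover $p_{-2}=(s-1)/d=2-\beta/d$ has modulus greater than $1$, so $g_{-2}<0$. The right side of (2.7) therefore has nonnegative coefficients. Multiplying by (2.6) shows that $g_k\ge0$ for all $k\ge1$. □

Define

$$\sigma(a)=\sup_{k\ge1}|p_k(a)|^{1/k}.$$

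**Theorem 2.4.** *$\sigma(a)<1$ if and only if $a\in\mathcal S_\beta$. In that case $\rho(\mathcal A(a))\le\sigma(a)$.*

*Proof.* For $a=0$ all $p_k$ equal $1$, so $\sigma(0)=1$ and $0\notin\mathcal S_\beta$. For $a\neq0$, neither root equals $1$, because $\chi(1)=\beta a$. By (2.4),

$$p_{k+1}-\nu p_k=(1-\nu)\mu^{k+1}, \tag{2.8}$$

and likewise with $\mu$ and $\nu$ exchanged. Hence $\rho(\mathcal A(a))\le\sigma(a)$. Since also $|p_1|\le\sigma(a)$, the inequality $\sigma(a)<1$ implies $a\in\mathcal S_\beta$.

Conversely, $\mathcal S_\beta$ is open, and $|p_k|\le1$ on it by Lemma 2.3. For $k\ge1$ the polynomial $p_k$ is not constant, since $p_k(0)=1$ and $p_k(1)=(1-\beta)^k$. By the maximum principle, $|p_k(a)|<1$ for every $a\in\mathcal S_\beta$. At such a point we also have $\limsup|p_k|^{1/k}\le\rho(\mathcal A(a))<1$. Therefore $\sigma(a)<1$. □

We turn to the nonlinear problem. Let $\sigma^*$ be the largest value of $\sigma(\epsilon\lambda)$ over the eigenvalues $\lambda$ of $F'(u^*)$. For $0<\sigma<1$, say that *$u^*$ attracts at rate $\sigma$* if there are a norm $\|\cdot\|_*$ on $R^{2N}$ and $\Delta>0$ such that

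$$\|X_{n+1}\|_*\le\big(1-(1-\sigma)\theta_n\big)\|X_n\|_* \tag{2.9}$$

for every state with $\|X_n\|_*<\Delta$ and every $\delta_n\in[0,\delta_{max}]$.

**Theorem 2.5.** *Let $F(u^*)=0$, let $F$ be differentiable at $u^*$, and let $0<\sigma<1$. Then $u^*$ attracts at rate $\sigma$ if $\sigma>\sigma^*$, and does not if $\sigma<\sigma^*$. In particular, $u^*$ attracts at some rate $\sigma<1$ if and only if (1.3) holds.*

*Proof.* Let $\mathcal J=\Phi'(0)$. Suppose first that $\sigma^*<\sigma_1<\sigma$. List the eigenvalues of $\epsilon F'(u^*)$, with multiplicity, as $a_1,\dots,a_N$, and put $\mathcal A_j=\mathcal A(a_j)$. By Theorem 2.4, $\rho(\mathcal A_j)<\sigma_1$. We can therefore choose $\eta>0$ with

$$\eta\,|(\mathcal A_j^k)_{21}|\le\sigma_1^k\qquad\text{for all }j\text{ and all }k\ge0,$$

and define norms on $\mathbb C^2$ by

$$|x|_j=\sup_{k\ge0}\ \sigma_1^{-k}\max\big\{|(\mathcal A_j^kx)_1|,\ \eta|(\mathcal A_j^kx)_2|\big\}.$$

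Shifting $k$ gives $|\mathcal A_jx|_j\le\sigma_1|x|_j$. Since $|p_k(a_j)|\le\sigma_1^k$, the choice of $\eta$ gives

$$|(x_1,0)|_j=|x_1|\le|x|_j.$$

Rescaling a Jordan basis, we find a complex matrix $Q$ with

$$Q^{-1}\epsilon F'(u^*)Q=\operatorname{diag}(a_j)+E,$$

where $E$ is as small as we wish. Write $\tilde e=Q^{-1}e$ and $\tilde z=Q^{-1}z$, and set

$$\|(e,z)\|_*=\max_j|(\tilde e_j,\tilde z_j)|_j.$$

Then $\|\Pi\|_*\le1$. In the new coordinates, $\mathcal J$ is the direct sum of the $\mathcal A_j$ plus the map

$$(\tilde e,\tilde z)\mapsto\beta\big(-E(\tilde e-\tilde z),\,E(\tilde e-\tilde z)\big).$$

The norms $|\cdot|_j$ do not depend on $Q$, so $\|\mathcal J\|_*<\sigma$ when $E$ is small enough. By differentiability there is $\Delta>0$ such that $\|\Phi(X)\|_*\le\sigma\|X\|_*$ whenever $\|X\|_*<\Delta$. Now (2.3) gives (2.9).

Conversely, suppose that $u^*$ attracts at rate $\sigma$. Take $\theta_n=0$ and $\theta_n=1$ in (2.9), and let $X_n$ tend to $0$ along rays. This gives $\|\Pi\|_*\le1$ and $\|\mathcal J\|_*\le\sigma$, so $\rho(\Pi\mathcal J^k)\le\sigma^k$. If $F'(u^*)\xi=\lambda\xi$ with $\xi\neq0$, then $(\xi,0)$ is an eigenvector of $\Pi\mathcal J^k$ with eigenvalue $p_k(\epsilon\lambda)$. Hence $\sigma^*\le\sigma$.

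The last assertion follows from Theorem 2.4. □

We can now join the two phases. Call a step sequence *$(\tau,\delta_*)$-admissible* if

- $\delta_n\in[0,\delta_{max}]$ for all $n$, and $\sum\omega_n=\infty$;
- $\delta_0\le\delta_*$, and $\delta_n\le\delta_*$ whenever $r_0,\dots,r_n$ all exceed $\tau$.

Thus the steps need to be small only until the residual first falls to $\tau$.

**Theorem 2.6.** *Let $\epsilon>0$ and $0<\delta_{max}\le\infty$.*

*(a) Let Assumption 2.1 and (1.3) hold. Then $\sigma^*<1$, and for each $\sigma\in(\sigma^*,1)$ there are $\tau,\delta_*>0$ and a norm $\|\cdot\|_*$ with the following property. For every $(\tau,\delta_*)$-admissible sequence,*

$$u_n\to u^*,\qquad y_n\to u^*,\qquad z_n\to0,$$

*and (2.9) holds for all large $n$. If $\liminf\delta_n>0$, then $X_n\to0$ q-linearly in $\|\cdot\|_*$.*

*(b) Let $F(u)=Au$, where $A$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$ and $\epsilon\lambda\notin\mathcal S_\beta$. Then there is $u_0$ for which Assumption 2.1 holds with $u^*=0$, and such that for all $\tau,\delta_*>0$ some $(\tau,\delta_*)$-admissible sequence gives $u_n\not\to0$.*

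*Proof.* (a) Take $\|\cdot\|_*$ and $\Delta$ from Theorem 2.5. Apply Theorem 2.2 with a radius so small that its last conclusion implies $\|X_m\|_*<\Delta$. By induction on $n\le m$, that theorem gives $r_n>\tau$, and admissibility then gives $\delta_n\le\delta_*$. Since $t_n\to\infty$, the index $m$ is finite and $\|X_m\|_*<\Delta$. Hence (2.9) holds for all $n\ge m$, and

$$\|X_n\|_*\le\exp\Big(-(1-\sigma)\sum_{k=m}^{n-1}\theta_k\Big)\|X_m\|_*\to0.$$

If $\liminf\delta_n>0$, the factors in (2.9) are eventually bounded away from $1$.

(b) Let $\xi$ be an eigenvector for $\lambda$, real if $\lambda$ is real, and let $u_0=\operatorname{Re}\xi$. Then $u(t)\to0$. The iterates are the images of those of the scalar problem with $a=\epsilon\lambda$ under $x\mapsto\operatorname{Re}(x\xi)$. This map is injective on $\mathbb C$ if $\lambda$ is not real, and on $R$ if it is. So it suffices to consider the scalar problem.

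Take $\delta_0=0$, and then alternate a small step $\delta\le\min(\delta_*,\delta_{max})$ with the step $0$. Each pair ends with $z=0$ and multiplies $u$ by $1-a\delta/(\delta+\epsilon)$. This factor has modulus in $(0,1)$ for small $\delta>0$. After finitely many pairs we reach an index $n$ with $z_n=0$, $u_n\ne0$, and $r_n\le\tau$.

If $|p_1|\ge1$, continue by alternating $\delta_{max}$ and $0$. Each pair multiplies $u$ by $p_1$, so the iterates do not tend to $0$. Otherwise $\rho(\mathcal A(a))\ge1$, and we continue with the constant step $\delta_{max}$. Then $u_{n+k}=p_ku_n$, and $p_k\not\to0$ by (2.8). Both sequences are admissible. □

Steps of length $0$ and $\infty$ are not the cause of the instability in (b). If $|p_1|>1$ or $\rho(\mathcal A(a))>1$, the periodic iteration in the proof has spectral radius greater than $1$. By continuity this persists for nearby positive, finite steps.

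### 2.3 The Stability Region

**Proposition 2.7.**

1. *$\mathcal S_\beta\cap R=\big(0,\ \tfrac43+\tfrac{2\epsilon}{3\delta_{max}}\big)$.*
2. *If $\operatorname{Re}a>0$, then $a\in\mathcal S_\beta$ for all sufficiently small $\beta$.*
3. *The region for uncapped steps is $\mathcal S_1=\{a:|1-a|^2+2|a||1-a|<1\}$.*
4. *The second inequality in (1.2) follows from the first if and only if $\delta_{max}\ge\frac{\sqrt{17}-1}{4}\,\epsilon$.*

*Proof.* For real $a$, both roots of $\chi$ lie in the open unit disc exactly when

$$\chi(1)=\beta a>0,\qquad \chi(-1)=2(1+\beta)-3\beta a>0,\qquad |d|<1.$$

The first two conditions define the interval in part 1. On that interval $|d|<1$ and $|1-\beta a|<1$.

As $\beta\to0$, the left sides of both inequalities in (1.2) are $1-\beta\operatorname{Re}a+O(\beta^2)$, and the right sides are $1+O(\beta^2)$. This proves part 2.

For $\beta=1$ the first inequality reads $2|d||1-\bar d|<1-|d|^2$. It forces $|d|<1$, which is the second inequality. This proves part 3.

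For part 4 put $\gamma=1-\beta$. A number $\mu\neq1/2$ is a root of $\chi$ exactly when $d=\mu(\mu-\gamma)/(2\mu-1)$. In that case

$$p_1=\gamma+d=\frac{\mu^2+\gamma\mu-\gamma}{2\mu-1}.$$

If $|\mu|=1$ and $c=\operatorname{Re}\mu$, expansion gives

$$|2\mu-1|^2\,(1-|p_1|^2)=2(1-c)(2-\gamma-\gamma^2-2\gamma c).$$

If $\gamma^2+3\gamma\le2$, then $|p_1|\le1$ on the boundary of the bounded open set $\{a:\rho(\mathcal A(a))<1\}$. By the maximum principle, $|p_1|<1$ inside it.

If $\gamma^2+3\gamma>2$, take $\mu\ne1$ on the unit circle and close to $1$. Then $|p_1|>1$, and the other root $d/\mu$ is close to $\beta<1$. Moving $\mu$ slightly into the disc gives a point that satisfies the first inequality but not the second.

Finally, $\gamma=\epsilon/(\delta_{max}+\epsilon)$, so $\gamma^2+3\gamma\le2$ is the stated bound on $\delta_{max}$. □

The comparison with [8, Theorem 2.5] is now immediate.

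**Corollary 2.8.** *Let Assumption 2.1 hold.*

1. *If the eigenvalues of $F'(u^*)$ are real and positive and $\epsilon\rho(F'(u^*))<4/3$, then Theorem 2.6(a) applies with $\delta_{max}=\infty$.*
2. *Suppose only that the eigenvalues have positive real parts, and let $\epsilon>0$ and $K\ge1$ be arbitrary. If $\delta_0$ is sufficiently small, then $X_n\to0$ for every sequence with $\delta_n\le K\delta_0$ and $\sum\delta_n=\infty$. The convergence is q-linear if $\liminf\delta_n>0$.*

*Proof.* Part 1 follows from part 1 of Proposition 2.7. For part 2, use part 2 of that proposition to choose a cap for which (1.3) holds, and require $K\delta_0\le\min(\delta_*,\delta_{max})$. □

### 2.4 Convex Gradient Flows

For convex objectives and a finite cap, the initial phase of small steps can be omitted and the Hessian may be singular. The bound in part 1 of Proposition 2.7 then applies to the Lipschitz constant of the gradient.

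We use the following standard fact [2, Theorem 18.15]. A proper, closed, convex function $h$ is differentiable with $\ell$-Lipschitz gradient if and only if $h^*-\|\cdot\|^2/(2\ell)$ is convex, where $h^*$ is the conjugate. The last part of the proof follows the argument of Alvarez and Attouch [1].

**Theorem 2.9.** *Let $F=\nabla f$, where $f$ is convex, has a minimizer, and has an $L$-Lipschitz gradient on $R^N$, with $L>0$. Let $\delta_{max}<\infty$ and*

$$\epsilon L<\frac43+\frac{2\epsilon}{3\delta_{max}}. \tag{2.10}$$

*Then, for every $u_0$ and every sequence in $[0,\delta_{max}]$ with $\sum\delta_n=\infty$, the iterates $u_n$ converge to a minimizer of $f$ and $z_n\to0$. If (2.10) fails, this conclusion is false for $f(u)=Lu^2/2$.*

*Proof.* The last sentence follows from Theorem 2.6(b) and Proposition 2.7.

Let $h=\beta\epsilon f$, $\ell=\beta\epsilon L$, and $t=1/(1+\beta)$. Condition (2.10) says that $1/\ell-t>t/2$. Thus $h^*-\frac t2\|\cdot\|^2$ is proper, closed, and strongly convex with modulus greater than $t/2$. Its conjugate $\phi$ is convex, and $\nabla\phi$ has a Lipschitz constant $\ell'<2(1+\beta)$.

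Since $\phi^*\le h^*$, we have $\phi\ge h$, so $\phi$ is bounded below. Since $\partial h^*=\partial\phi^*+tI$,

$$g=\nabla h(y)\quad\text{implies}\quad g=\nabla\phi(y-tg).$$

Given $(u,z)$, put $g=\nabla h(u-z)$ and $x=u-z-tg$. A step of length $\delta_{max}$ produces $z^+=\beta z+g$ and $u^+=u-z^+$, and

$$u-x=z+tg,\qquad u^+-x=(1-\beta)z-\beta tg. \tag{2.11}$$

The Lipschitz bound on $\nabla\phi$, followed by convexity at $x$, gives

$$\phi(u^+)\le\phi(x)+\langle g,u^+-x\rangle+\frac{\ell'}2\|u^+-x\|^2\le\phi(u)-\langle g,z^+\rangle+\frac{\ell'}2\|u^+-x\|^2.$$

Expanding in $z$ and $g$ verifies the identity

$$-\langle g,z^+\rangle+(1+\beta)\|u^+-x\|^2+\frac{2-\beta}2\big(\|z^+\|^2-\|z\|^2\big)=-\frac{\beta(1-\beta^2)}2\|u-x\|^2.$$

So the convex function $V(u,z)=\phi(u)+\frac{2-\beta}2\|z\|^2$ satisfies

$$V(u^+,z^+)\le V(u,z)-\frac{\beta(1-\beta^2)}2\|u-x\|^2-\Big(1+\beta-\frac{\ell'}2\Big)\|u^+-x\|^2.$$

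Both coefficients are positive, and the linear map of $(z,g)$ in (2.11) is invertible. The decrease is therefore at least $c(\|z\|^2+\|g\|^2)$ for a constant $c>0$.

A restart does not increase $V$. Convexity of $V$ and the decomposition (2.3) now give

$$V(u_{n+1},z_{n+1})\le V(u_n,z_n)-cs_n,\qquad s_n=\theta_n(\|z_n\|^2+\|g_n\|^2),$$

where $g_n=\nabla h(y_n)$. Hence $\sum s_n<\infty$. Since $z_{n+1}=\theta_n(\beta z_n+g_n)$, we have $\|z_{n+1}\|^2\le2s_n$, and so $z_n\to0$.

Let $v$ be any minimizer, and put $b_n=\|u_n-v\|^2/2$. For $n\ge1$,

$$b_n-b_{n-1}=-\langle u_n-v,z_n\rangle-\tfrac12\|z_n\|^2,$$

$$b_{n+1}-b_n=-\langle u_n-v,\ \omega_nz_n+\theta_ng_n\rangle+\tfrac12\|z_{n+1}\|^2.$$

Convexity gives $\langle y_n-v,g_n\rangle\ge0$, so $-\langle u_n-v,g_n\rangle\le\frac12(\|z_n\|^2+\|g_n\|^2)$. Therefore

$$b_{n+1}-b_n\le\beta\max(b_n-b_{n-1},0)+2s_n.$$

As $\beta<1$, the positive parts of the increments of $b_n$ are summable. Thus $b_n$ converges and $\{u_n\}$ is bounded.

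Since $\sum\theta_n=\infty$, there is a subsequence along which $g_n\to0$ and $u_n$ converges. Its limit is a minimizer. Taking $v$ to be this limit gives $b_n\to0$. □

If the minimizer is unique, it is the limit of (1.1). Otherwise we do not claim that the two limits agree.

### 2.5 Choosing the Steps

We consider controllers of the form

$$\delta_n=\min\big\{\delta_{max},\ \delta_{n-1}\,\psi(r_{n-1}/r_n)\big\}, \tag{2.12}$$

where $\psi:(0,\infty)\to(0,\infty)$ satisfies $\psi(x)=x$ for $|x-1|\le\eta$, for some $\eta>0$. The iteration stops if $r_n=0$.

The choice $\psi(x)=x$ is switched evolution relaxation (SER) [13]. The safeguarded rule proposed in [8, § 2.4] has $\psi(x)=1$ for $x\ge e^{1/2}$, and otherwise clips $x$ to $[1/2,3/2]$. We drive both rules with the residual $r_n$ that the algorithm computes. Neither rule need satisfy $\delta_n\le K\delta_0$, so [8, Theorem 2.5] does not cover them.

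**Theorem 2.10.** *Let Assumption 2.1 and (1.3) hold, and let the steps follow (2.12). For all sufficiently small $\delta_0>0$, either the iteration stops with $y_n=u^*$, or $X_n\to0$. For SER with $\delta_{max}=\infty$, the second alternative holds with q-linear convergence.*

*Proof.* Choose $\|\cdot\|_*$, $\Delta$, $\tau$, and $\delta_*$ as in the proof of Theorem 2.6(a). Since $0\notin\mathcal S_\beta$, the matrix $F'(u^*)$ is nonsingular and $u^*$ is an isolated root. We may therefore take $\Delta$ so small that $u^*$ is the only root of the form $u^*+e-z$ with $\|(e,z)\|_*\le\Delta$. We also require $3LM\delta_*\le\eta\tau$.

Let $\delta_0\le\tau\delta_*/M$, and note that $\tau\le M$. We claim that for all finite $n\le m$,

$$\delta_nr_n\le\delta_0r_0\qquad\text{and}\qquad\delta_n\le\delta_*.$$

This holds at $n=0$. Suppose it holds before $n$. Theorem 2.2 gives $r_n>\tau$. Since $y_n-y_{n-1}=z_{n-1}-2z_n$, it also gives

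$$|r_n-r_{n-1}|\le3LM\delta_*\le\eta r_n.$$

So (2.12) yields $\delta_nr_n\le\delta_{n-1}r_{n-1}\le\delta_0r_0\le\delta_0M$. Hence $\delta_n\le\delta_0M/\tau\le\delta_*$, and the claim follows.

Thus the conclusions of Theorem 2.2 hold for $n\le m$, and (2.9) holds with $\|X_n\|_*<\Delta$ for $n\ge m$. In particular the iterates are bounded. If the iteration stops, it does so after $m$, and then $y_n=u^*$. If it does not stop and $\sum\omega_n=\infty$, then $m$ is finite and (2.9) gives $X_n\to0$.

Suppose finally that it does not stop and $\sum\omega_n<\infty$. Then $\delta_n\to0$ and $\|z_{n+1}\|=O(\omega_n)$, so $u_n$ and $y_n$ have a common limit $\bar u$. If $F(\bar u)\ne0$, then $r_{n-1}/r_n\to1$. By (2.12), $\delta_nr_n$ is then eventually a positive constant, which contradicts $\delta_n\to0$. Hence $F(\bar u)=0$. This forces $m<\infty$, and the choice of $\Delta$ gives $\bar u=u^*$.

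For uncapped SER, $\delta_n=\delta_0r_0/r_n\to\infty$, so (2.9) gives q-linear convergence. □

## 3 A Damped Rotation

Let $\epsilon=1$ and $F(u)=Au$, where

$$A=\begin{pmatrix}1&-b\\ b&1\end{pmatrix}$$

has eigenvalues $1\pm ib$. For $b\ne0$ this problem is outside the scope of [8]. Here $|d|^2=\beta^2b^2$. When $\beta|b|<1$, squaring the first inequality in (1.2) turns it into

$$\beta b^2\big(3\beta^2b^2+\beta^2+6\beta-1\big)<2-\beta. \tag{3.1}$$

The second inequality is $\beta(1+b^2)<2$.

For $\beta=1$ these conditions reduce to $b^2<2/\sqrt3-1$. This is the exact range of rotation speeds for which no cap is needed.

Now take $b=4$. For $0<\beta\le1/8$ the left side of (3.1) is at most $33/32$ and the right side is at least $15/8$. So every constant step $0<\delta\le1/7$ gives a convergent iteration.

The second inequality, however, requires $\beta<2/17$. The iteration therefore converges from every starting point for all nonsummable steps in $[0,\delta_{max}]$ if and only if $\delta_{max}<2/15$. Alternating the step $1/7$ with a restart multiplies the error by $\sqrt{65}/8>1$ in each period. Alternating it with a sufficiently small positive step is unstable as well, although each of the two steps is stable on its own.

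## 4 Conclusions

Condition (1.3) characterizes local contraction of explicit ΨTC under all steps up to a given cap, and $\sigma^*$ is the exact threshold for the rate in (2.9). Under this condition, an initial phase of small steps is enough to reach the steady state selected by the dynamics, and controllers of SER type provide such a phase when $\delta_0$ is small. The thresholds $\tau$ and $\delta_*$ depend on the trajectory, and we give no practical way to estimate them. We have not treated the projected iteration for bound constraints from [8].
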